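\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\textbf{\textit{#1}}}

\begin{document}

\title{General mean-field operators under partial information:\\
a converse to Lions' theorem and its stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A general mean-field operator is a Fr\'echet differentiable function $F$ on
$L^2(P)$. We ask for which operators the gradient $\nabla F(X)$ is known to every
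observer who knows $X$. By Lions' theorem, law invariance is sufficient. We first
prove that, on an atomless probability space, it is also necessary. We then
suppose only that $\nabla F(X)$ always lies within a small distance $\delta$ of a
function of $X$. On random variables of bounded variance, $F$ is then within
$O(\delta^{1/2})$ of a law invariant operator if it is Lipschitz, within
$O(\delta^{(1+\alpha)/(2+\alpha)})$ if its gradient is $\alpha$-H\"older, and
within $O(\delta)$ if its Hessian is uniformly continuous on bounded sets. All
these exponents are optimal, and in the Lipschitz case we find the best constant.
Finally, we apply the results to partial information control of mean-field SPDEs
with jumps and Lipschitz coefficients.
\end{abstract}

\section{Introduction}

\subsection{A motivating example}

Consider the following variant of the \textbf{harvesting model} of Dumitrescu,
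\O ksendal and Sulem \cite{DOS}. Fish in a lake $D$ are caught at a rate
$u(t,x)\in[0,1]$, and their density $Y(t,x)$ solves
\begin{equation}\label{fish}
dY=\big[\tfrac12\Delta Y+b_0\,F(Y)-uY\big]dt+\sigma_0Y\,dW_t
+Y\int_{\R^*}\theta_0(e)\,\tilde N(dt,de).
\end{equation}
Here $W$ is a Brownian motion, $\tilde N$ is an independent compensated Poisson
random measure with L\'evy measure $\nu$, the coefficients $b_0,\sigma_0$ are
constants, and $\theta_0\in L^2(\nu)$. The manager observes a subfiltration
$\Ec_t\subseteq\Fc_t$ and maximizes
\begin{equation}\label{profit}
J(u)=\E\Big[\int_0^T\!\!\int_D\big(uY-\tfrac12u^2-G(u)\big)dx\,dt+\int_DY(T,x)\,dx\Big].
\end{equation}
The term $G(u(t,x))$ is a charge levied on the fishing effort. As in \cite{DOS},
$F$ and $G$ are \textit{general mean-field operators}. These are Fr\'echet
differentiable functions on $L^2(P)$, which need not depend on their argument only
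through its law.

If $p$ is the adjoint process, the first order condition for an interior rate is,
formally,
\[
u=\E\big[Y(1-p)\mid\Ec_t\big]-\E\big[\nabla G(u)\mid\Ec_t\big].
\]
For $G(X)=\E[\phi(X)]$, the marginal charge is $\nabla G(u)=\phi'(u)$. The manager
knows it, and the second conditional expectation can be dropped. For
$G(X)=\E[\rho X]$, the marginal charge is the random variable $\rho$, which the
manager may not know. This suggests the following question.
\begin{quote}
\textit{For which operators is the marginal charge known to the manager, whatever
the information is? That is, when is $\nabla G(X)$ measurable with respect to
$\sigma(X)$ for every $X$?}
\end{quote}
The question arises inside \cite{DOS}. The necessary maximum principle is stated
there with the conditional expectation of $\nabla G$, while the last formula of its
proof has $\nabla G$ itself.

Lions' structure theorem says that law invariant operators have this property; see
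\cite{C,WZ}, and \cite{B} for a recent account. Gangbo and Tudorascu \cite{GT} and
Alfonsi and Jourdain \cite{AJ} showed that differentiability at the single point
$X$ is enough. These works all assume law invariance. The closest result in the
opposite direction is due to Cherny and Grigoriev \cite{CG}; see also \cite{RX}.
They deduce law invariance of a continuous functional from \textit{dilatation
monotonicity}, which is the inequality $F(\E[X|\Gc])\le F(X)$ for all $X$ and
$\Gc$. For convex differentiable $F$, this inequality is equivalent to the property
in our question, so the convex case is covered by their theorem. In general it is
strictly stronger, as $F(X)=\E[\sin X]$ shows.

We know of no converse to Lions' theorem without convexity, and of no quantitative
version. The present paper makes four contributions, all on an atomless probability
space:
(i) we prove the converse for every operator that is Fr\'echet differentiable
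everywhere;
(ii) we prove dimension-free stability estimates, with the best constant for
Lipschitz operators and the best exponent for operators with H\"older gradient;
(iii) we show that the exponent jumps from $2/3$ to $1$ when a Lipschitz gradient
is replaced by a Hessian that is uniformly continuous on bounded sets;
(iv) we derive consequences for the first order condition and for the value of
partial information control problems.

Section 2 contains the converse theorem and the estimates in (ii). Section 3 treats
operators with uniformly continuous Hessian. Section 4 is devoted to controlled
SPDEs and returns to the example. Elementary facts on atomless spaces are collected
in the Appendix.

\section{Mean-field operators compatible with partial information}

\subsection{Framework and formulation of the problem}

Throughout, $(\Omega,\Fc,P)$ is an atomless probability space and $H\neq\{0\}$ is a
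separable real Hilbert space. We use the following notation.
\begin{itemize}
\item $\LL:=L^2(\Omega;H)$, with norm $\|\cdot\|$ and scalar product $\ip\cdot\cdot$.
\item $X\sim X'$ means that $X$ and $X'$ have the same law. A random variable is
\textit{simple} if it takes finitely many values.
\item $s(X):=\|X-\E X\|$ is the standard deviation of $X$.
\item $|\psi|_2$ is the norm of $\psi$ in $L^2(0,1)$.
\end{itemize}
An \textit{operator} is a map $F:\LL\to\R$ that is Fr\'echet differentiable at
every point. We identify $\nabla F(X)$ with an element of $\LL$, and we do not
assume that $\nabla F$ is continuous or bounded. A function $F$ on $\LL$ is
\textit{law invariant} if $F(X)=F(X')$ whenever $X\sim X'$.

The \textit{information defect} of an operator is
\[
\delta(F):=\sup_{X\in\LL}\big\|\nabla F(X)-\E[\nabla F(X)\mid X]\big\|\in[0,\infty].
\]
It is the largest error that an observer who knows $X$ can make when estimating
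$\nabla F(X)$ by conditional expectation. We will use it through the inequality
\begin{equation}\label{hor}
|\ip{\nabla F(X)}{V}|\le\delta(F)\,\|V\|\qquad\text{whenever }\E[V\mid X]=0 .
\end{equation}
Our problem is to describe the operators with $\delta(F)=0$, and those for which
$\delta(F)$ is small.

\subsection{A converse to Lions' theorem}

We would like to join $X$ to $X'\sim X$ by a curve along which \eqref{hor} applies.
This cannot be done within the class of random variables with the law of $X$: if $X$
is simple, every differentiable curve in that class is constant. We therefore
perturb the law slightly. Each sample point then travels from $X$ to $X'$ through
the mean, at an independent uniform time. Curves of constant law of this kind are
generalized incompressible flows in the sense of Brenier \cite{Br}.

Call $\psi:\R\to\R$ a \textit{profile} if it is even, $1$-periodic, Lipschitz,
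piecewise $C^1$, and $\psi(0)=0$.

\begin{lemma}\label{path}
Let $F$ be an operator with $\delta(F)<\infty$. Let $X\sim X'$ be simple with mean
$m$, and let $U$ be uniform on $(0,1)$ and independent of $(X,X')$. Then, for every
profile $\psi$,
\[
\big|F\big(m+\psi(U)(X-m)\big)-F\big(m+\psi(U)(X'-m)\big)\big|
\le\delta(F)\,|\psi'|_2\,s(X).
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$ put
\[
Z_t=(X-m)\one_{\{U+t<1\}}+(X'-m)\one_{\{U+t\ge1\}},\qquad X_t=m+\psi(U+t)Z_t .
\]
The two random variables in the statement are $X_0$ and $X_1$. Since $\psi(1)=0$,
the paths $t\mapsto X_t(\omega)$ are Lipschitz, uniformly in $\omega$. For each
fixed $t$, almost every path is differentiable at $t$, with derivative
$V_t=\psi'(U+t)Z_t$. By dominated convergence, $t\mapsto X_t$ is differentiable in
$\LL$ at every $t$, with derivative $V_t$.

Let $U_t$ be the fractional part of $U+t$. Given $U$, the variable $Z_t$ has the law
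of $X-m$. Hence $U_t$ is uniform and independent of $Z_t$, and
$(U_t,Z_t)\sim(1-U_t,Z_t)$. Now $\psi(1-r)=\psi(r)$ and $\psi'(1-r)=-\psi'(r)$ for
almost every $r$. It follows that $(X_t,V_t)\sim(X_t,-V_t)$, so that
$\E[V_t|X_t]=0$. Moreover $\|V_t\|=|\psi'|_2\,s(X)$.

By \eqref{hor}, the function $t\mapsto F(X_t)$ has at every point a derivative of
modulus at most $\delta(F)|\psi'|_2\,s(X)$. The mean value theorem gives the result.
\end{proof}

For $k>0$, let $\psi_k$ be the profile given on $[0,1]$ by
\[
\psi_k(r)=1-\frac{\cosh(k(r-\frac12))}{\cosh(k/2)} .
\]
It takes values in $[0,1]$. Since $\cosh^2 a+\sinh^2a=\cosh 2a$, we have
\begin{equation}\label{energy}
k^2|1-\psi_k|_2^2+|\psi_k'|_2^2=\frac{k\sinh k}{\cosh^2(k/2)}=2k\tanh(k/2)\le2k .
\end{equation}

\begin{theorem}[Characterization of law invariance]\label{converse}
An operator $F$ is law invariant if and only if $\nabla F(X)$ is
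$\sigma(X)$-measurable for every $X\in\LL$, that is, if and only if $\delta(F)=0$.
\end{theorem}

\begin{proof}
\step{I. Zero defect implies law invariance.}
Let $X\sim X'$ be simple, and choose $U$ by Appendix (i). By \eqref{energy},
$\psi_k\to1$ in $L^2(0,1)$ as $k\to\infty$. Lemma \ref{path} and the continuity of
$F$ give $F(X)=F(X')$. For general $X\sim X'$, apply this to
$\varphi_n(X)\sim\varphi_n(X')$, with $\varphi_n$ as in Appendix (ii), and let
$n\to\infty$.

\step{II. Law invariance implies zero defect.}
This is Lions' theorem \cite{C,GT,AJ}. We include a proof that covers every $H$.
Let $g=\nabla F(X)$, $X_n=\varphi_n(X)$ and $g_n=\varphi_n(g)$. By Appendix (i)
there is $g_n'$ such that $g_n$ and $g_n'$ are conditionally independent and
identically distributed given $X_n$. Put $V_n=g_n-g_n'$. This sequence is bounded in
$\LL$, and $(X_n,V_n)\sim(X_n,-V_n)$. Choose $t_n>0$ with $t_n\to0$ and
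$\|X_n-X\|=o(t_n)$. Law invariance and differentiability at $X$ give
\[
0=F(X_n+t_nV_n)-F(X_n-t_nV_n)=2t_n\ip{g}{V_n}+o(t_n).
\]
Hence $\ip{g_n}{V_n}\to0$. On the other hand,
\[
\ip{g_n}{V_n}=\|g_n-\E[g_n|X_n]\|^2\ge\|g_n-\E[g_n|X]\|^2\longrightarrow\|g-\E[g|X]\|^2 .
\]
Thus $g=\E[g|X]$.
\end{proof}

\begin{remark}\label{rem}
(a) Let $\mathcal C\subseteq H$ be closed and convex. If $X$ and $X'$ take values in
$\mathcal C$, so does the curve built from $\psi_k$. Hence, if $\nabla F(X)$ is
$\sigma(X)$-measurable for all $\mathcal C$-valued $X$, then $F$ is law invariant on
$\mathcal C$-valued random variables.

(b) For the $H$-valued operators of \cite[Sections 3 and 4]{DOS}, the theorem
applies to each coordinate.

(c) The theorem fails on spaces with atoms. On two equally likely points,
$F(x_1,x_2)=(x_1-x_2)^3$ has zero defect and is not law invariant.
\end{remark}

\subsection{Stability for Lipschitz operators and for operators with H\"older gradient}

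Define
\[
F^+(X)=\sup_{X'\sim X}F(X'),\qquad F^-(X)=\inf_{X'\sim X}F(X'),\qquad
\bar F=\tfrac12(F^++F^-).
\]
When $F^\pm$ are finite, $\bar F$ is law invariant and $|F-\bar F|\le\frac12(F^+-F^-)$.
It need not be differentiable. By Appendix (iii), $\bar F$ is $\ell$-Lipschitz
whenever $F$ is.

\begin{theorem}[Stability for Lipschitz operators]\label{lip}
Let $F$ be an $\ell$-Lipschitz operator, and let $\delta=\delta(F)$. Then
\begin{equation}\label{lipest}
|F(X)-F(X')|\le2\sqrt{2\ell\delta}\;s(X)\qquad\text{whenever }X\sim X'.
\end{equation}
Consequently $|F(X)-\bar F(X)|\le\sqrt{2\ell\delta}\,s(X)$ for all $X\in\LL$.
\end{theorem}

\begin{proof}
We have $\delta\le\ell$. By Theorem \ref{converse} we may assume that $\delta>0$,
and by Appendix (ii) that $X$ and $X'$ are simple. The distance from $X$ to
$m+\psi(U)(X-m)$ is $|1-\psi|_2\,s(X)$, and the same holds for $X'$. Apply Lemma
\ref{path} with $\psi=\psi_k$ and $k=2\ell/\delta$. By the Cauchy--Schwarz
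inequality and \eqref{energy},
\begin{align*}
|F(X)-F(X')|&\le\big(2\ell|1-\psi_k|_2+\delta|\psi_k'|_2\big)s(X)\\
&=\delta\big(k|1-\psi_k|_2+|\psi_k'|_2\big)s(X)\le2\delta\sqrt k\,s(X).
\end{align*}
This is \eqref{lipest}.
\end{proof}

\begin{theorem}[Stability for operators with H\"older gradient]\label{hol}
Let $0<\alpha\le1$, and let $F$ be an operator with
$\|\nabla F(X)-\nabla F(Y)\|\le\Lambda\|X-Y\|^\alpha$ for all $X,Y$. Suppose that
$\delta=\delta(F)<\infty$. Then, for $X\sim X'$ and $s=s(X)$,
\[
|F(X)-F(X')|\le8\,\Lambda^{\frac1{2+\alpha}}(\delta s^2)^{\frac{1+\alpha}{2+\alpha}}+12\,\delta s .
\]
\end{theorem}

\begin{proof}
As before, we may assume that $X,X'$ are simple and that $\delta s>0$. For
$0<\varepsilon\le1$, put
\[
\psi^0(r)=\min\{1,\,2\varepsilon^{-2}\operatorname{dist}(r,\mathbf Z)\},\qquad
\psi=\psi^0\Big/\int_0^1\psi^0 .
\]
We have $\int_0^1\psi^0\ge\frac12$, $|(\psi^0)'|_2=2/\varepsilon$ and
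$|1-\psi^0|_2\le\varepsilon$. Hence $\psi$ is a profile with mean $1$,
$|\psi'|_2\le4/\varepsilon$ and $|\psi-1|_2\le2\varepsilon$.

The increment $V=(\psi(U)-1)(X-m)$ now satisfies $\E[V|X]=0$ and
$\|V\|\le2\varepsilon s$. By \eqref{hor} and Taylor's formula,
\[
|F(X+V)-F(X)|\le\delta\|V\|+\frac{\Lambda\|V\|^{1+\alpha}}{1+\alpha}
\le2\delta s+2\Lambda(\varepsilon s)^{1+\alpha}.
\]
The same bound holds for $X'$. Together with Lemma \ref{path}, this gives
\[
|F(X)-F(X')|\le4\delta s/\varepsilon+4\delta s+4\Lambda(\varepsilon s)^{1+\alpha}.
\]
If $\delta\le\Lambda s^\alpha$, take
$\varepsilon=(\delta/(\Lambda s^\alpha))^{1/(2+\alpha)}$. Otherwise take
$\varepsilon=1$.
\end{proof}

\subsection{Optimality of the estimates}

One family of operators shows that both theorems are sharp. Let $S$ be a random
variable equal to $\pm1$ with probability $\frac12$ each, so that $S\sim-S$ and
$s(S)=1$. We take $H=\R$. For a general $H$, compose the operators below with
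$X\mapsto\ip{X}{h}_H$ for a unit vector $h$; this does not increase the defect.

\begin{theorem}[Sharpness]\label{sharp}
Let $0<\eta<1$. There are $C^1$ operators $F_r$, $0<r\le1$, and a constant
$C_\eta\ge1$, such that
\begin{enumerate}
\item[\rm(i)] $F_r$ is $(\frac12+\frac{r^2}4)$-Lipschitz and $\delta(F_r)\le r^2/4$;
\item[\rm(ii)] $\nabla F_r$ is $(C_\eta/r)$-Lipschitz;
\item[\rm(iii)] $F_r(S)=-F_r(-S)\ge\frac12(1-\eta)^2r$.
\end{enumerate}
Consequently, the constant $2\sqrt2$ in \eqref{lipest} cannot be decreased. Also,
for each $\alpha\in(0,1]$, the exponent $\frac{1+\alpha}{2+\alpha}$ of $\delta$ in
Theorem \ref{hol} cannot be increased.
\end{theorem}

\begin{proof}
\step{I. Construction.}
Choose an even function $h\in C_c^\infty(-1,1)$ with $h\ge0$, $|h'|\le1$ and
$\int h\ge1-\eta$. Then $h(x)\le(1-|x|)^+$, so $\kappa(x)=\int_0^xh$ satisfies
$|\kappa|\le\frac12$. Choose a smooth function $\chi$ on $[0,\infty)$, constant near
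$0$, with $|\chi'|\le1$, $0\le\chi(z)\le(1-z)^+$ and $\chi(0)\ge1-\eta$. Put
\begin{equation}\label{example}
K(X)=\E[S\kappa(X)],\qquad R(X)=\|h(X)\|,\qquad F_r(X)=r\,K(X)\,\chi\big(R(X)/r\big).
\end{equation}
The functions $K$ and $R$ are $1$-Lipschitz. The functions $K$ and $R^2$ have the
Lipschitz gradients $Sh(X)$ and $2hh'(X)$, whose norms are $R(X)$ and at most $2R(X)$
respectively. The function $\chi_1(z)=\chi'(z)/z$ is smooth, has compact support,
and vanishes near $0$. Therefore $F_r$ is $C^1$, and
\begin{equation}\label{grad}
\nabla F_r(X)=r\chi(R/r)\,Sh(X)+r^{-1}K\,\chi_1(R/r)\,hh'(X).
\end{equation}
The first term has norm at most $R(r-R)^+\le r^2/4$. The second is
$\sigma(X)$-measurable and has norm at most $|K\chi'(R/r)|\le\frac12$. This proves (i).

On the open set $\{R<2r\}$, the vectors $Sh(X)$ and $hh'(X)$ have norm at most $2r$
and Lipschitz constant $O(1)$. The factors $\chi(R/r)$, $\chi_1(R/r)$ and $K$ are
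bounded, with Lipschitz constant $O(1/r)$. Hence \eqref{grad} is $O(1/r)$-Lipschitz
on this set. It vanishes on the open set $\{R>r\}$. The two sets cover $\LL$, so (ii)
follows. Finally $R(\pm S)=0$ and $K(\pm S)=\pm\frac12\int h$, which gives (iii).

\step{II. Consequences.}
For $F_r$ and the pair $S,-S$, the left side of \eqref{lipest} is at least
$(1-\eta)^2r$. The right side is at most $r\sqrt{1+r^2/2}$. Letting $r\to0$ and then
$\eta\to0$ shows that the constant is optimal.

Next fix $\eta$. By (i) and (ii), $\nabla F_r$ has $\alpha$-H\"older constant at most
$2C_\eta r^{-\alpha}$. So the operator $r^\alpha F_r/(2C_\eta)$ satisfies the
hypothesis of Theorem \ref{hol} with $\Lambda=1$ and $\delta\le r^{2+\alpha}$. Its
values at $S$ and $-S$ differ by at least a constant times $r^{1+\alpha}$.
\end{proof}

\section{Linear stability for operators with uniformly continuous Hessian}

For Lipschitz gradients the optimal exponent is $2/3$. We now show that it becomes
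$1$ if the Hessian is uniformly continuous on bounded sets. Moreover, no bound on the
derivatives enters the estimate.

Averaging over rearrangements, and the contrast between these two smoothness classes
on a Hilbert space, go back to Nemirovskii and Semenov \cite{NS}. It is also known
that smooth functions of a law need not be twice Fr\'echet differentiable on $L^2$
\cite{BLPR}. The following auxiliary lemma expresses the same rigidity, and we claim
no novelty for it.

\begin{lemma}\label{moments}
Let $M$ be a finite-dimensional Euclidean space. Let $\Psi:L^2([0,1];M)\to\R$ be law
invariant and twice Fr\'echet differentiable, with Hessian bounded on bounded sets.
Then $\Psi(y)$ depends only on the mean and the covariance of $y$.
\end{lemma}

\begin{proof}
We first show that for each $y$ there are $a\in M$ and a symmetric operator $B$ on
$M$ such that
\begin{equation}\label{affine}
\nabla\Psi(y)=a+By .
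\end{equation}
Suppose that $y$ takes the values $e_0,\dots,e_q$, each on a set of positive measure.
Let $Q=\nabla^2\Psi(y)$. By Theorem \ref{converse}, $\nabla\Psi(y)$ equals a constant
$g_j$ on $\{y=e_j\}$. If $y'\sim y$, then $\nabla\Psi(y')=g_j$ on $\{y'=e_j\}$,
because $y+tw\one_{\{y=e_j\}}\sim y'+tw\one_{\{y'=e_j\}}$ for all $t\in\R$ and $w\in M$.

Choose sets $I_n\subset\{y=e_0\}$ of measure $\varepsilon_n\to0$. Define symmetric
operators $B_n$ on $M$ by
$\ip{B_nw}{w'}=\varepsilon_n^{-1}\ip{Q(w\one_{I_n})}{w'\one_{I_n}}$. Their norms are
at most $\|Q\|$, so we may assume that $B_n\to B$.

Fix $j\ge1$ and $w\in M$. The number of disjoint sets of measure $\varepsilon_n$ that
fit into $\{y=e_j\}$ tends to infinity. By Bessel's inequality, one of them, say
$J_n$, satisfies
\[
\ip{Q(w\one_{I_n})}{(e_j-e_0)\one_{J_n}}=o(\varepsilon_n).
\]
The function $y_n=y+(e_j-e_0)(\one_{I_n}-\one_{J_n})$ has the law of $y$. Hence
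$\nabla\Psi(y_n)-\nabla\Psi(y)=g_j-g_0$ on $I_n$. On the other hand, this difference
equals $Q(y_n-y)+o(\varepsilon_n^{1/2})$ in $L^2$. Taking the scalar product with
$w\one_{I_n}$, we obtain
\[
\varepsilon_n\ip{g_j-g_0}{w}=\varepsilon_n\ip{B_n(e_j-e_0)}{w}+o(\varepsilon_n).
\]
So $g_j-g_0=B(e_j-e_0)$. This is \eqref{affine}, with $\|B\|\le\|\nabla^2\Psi(y)\|$.
It extends to every $y$ by approximation, since $\nabla\Psi$ is continuous and the
operators $B$ remain bounded.

Now let $y,y'$ have the same mean $m$ and the same covariance. By law invariance we
may take them independent. The curve $y_t=m+(y-m)\cos t+(y'-m)\sin t$ has constant
first and second moments. Hence $\ip{a+By_t}{\dot y_t}=0$ for every $a$ and every
symmetric $B$. By \eqref{affine}, $\Psi(y_t)$ is constant.
\end{proof}

\begin{theorem}[Linear stability]\label{lin}
Let $F$ be twice Fr\'echet differentiable, with $\nabla^2F$ uniformly continuous on
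bounded subsets of $\LL$. Suppose that $\delta=\delta(F)<\infty$. If $X$ and $X'$
have the same mean and the same covariance operator, then
\[
|F(X)-F(X')|\le5\,\delta\,s(X).
\]
Consequently $|F(X)-\bar F(X)|\le\frac52\delta\,s(X)$ for all $X\in\LL$.
\end{theorem}

\begin{proof}
\step{I. Reduction to simple random variables.}
By orthogonal projection and continuity, we may assume that $X$ and $X'$ take values
in a finite-dimensional subspace of $H$. Let $\Sigma$ be their covariance. Choose
simple conditional expectations $X_n$ of $X$ that converge to $X$. Their covariances
satisfy $\Sigma_n\le\Sigma$ and $\Sigma_n\to\Sigma$. Let $\zeta_n$ be independent of
$X_n$, with coordinates that are independent symmetric signs in an orthonormal basis
of the subspace. Then $X_n+(\Sigma-\Sigma_n)^{1/2}\zeta_n$ is simple, has the mean and
covariance of $X$, and converges to $X$. The same applies to $X'$.

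We may therefore assume that $X$ and $X'$ are simple. Replacing $F$ by
$F(\E X+\cdot)$, we may also assume that they are centred. Finally, we assume
$s:=s(X)>0$, since otherwise there is nothing to prove.

\step{II. Symmetrization.}
Let $M_0\subseteq H$ be the range of $\Sigma$, regarded as a space of constant random
variables. Let $M\subset\LL$ be the finite-dimensional space spanned by $X$, $X'$ and
$M_0$. Let $U$ be uniform and independent of $(X,X')$. For $y\in L^2([0,1];M)$, put
\[
(\iota y)(\omega)=y(U(\omega))(\omega).
\]
By independence, $\iota$ is a linear isometry into $\LL$. Call a pair $(y,v)$
\textit{balanced} if $\E[\iota v\mid\iota y]=0$. This property depends only on the law
of $(y,v)$ under Lebesgue measure.

Let $\Psi_n(y)$ be the average of $F(\iota(y\circ\pi))$ over all permutations $\pi$ of
the $2^n$ dyadic intervals of order $n$. On each ball, the functions $\Psi_n$ and
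their first two derivatives are bounded uniformly in $n$. Their Hessians have a common
modulus of continuity $\varpi$ there. Thus, within that ball,
\begin{align*}
|\Psi_n(y+v)-\Psi_n(y)-\ip{\nabla\Psi_n(y)}{v}|&\le C\|v\|^2,\\
\|\nabla\Psi_n(y+v)-\nabla\Psi_n(y)-\nabla^2\Psi_n(y)v\|&\le\varpi(\|v\|)\|v\| .
\end{align*}
Take limits along a fixed free ultrafilter, weakly for the gradients and in the weak
operator topology for the Hessians. Both inequalities pass to the limit. So
$\Psi=\lim\Psi_n$ is twice Fr\'echet differentiable, its Hessian is bounded on bounded
sets, and $\nabla\Psi$ is the weak limit of $\nabla\Psi_n$. Moreover:
\begin{itemize}
\item[(a)] $\Psi$ is continuous and invariant under all dyadic permutations. Hence it
is law invariant, by Appendix (iv).
\item[(b)] At the constant function with value $e\in M$, the value of $\Psi$ is $F(e)$.
\item[(c)] $|\ip{\nabla\Psi(y)}{v}|\le\delta\|v\|$ if $(y,v)$ is balanced. Indeed, each
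pair $(y\circ\pi,v\circ\pi)$ is then balanced, and \eqref{hor} applies.
\end{itemize}

\step{III. A curve of moments.}
From now on we regard $X$ as a vector of the Euclidean space $M_1=\R X\oplus M_0$. The
sum is orthogonal because $\E X=0$. We extend $\Sigma$ from $M_0$ to $M_1$ by zero on
$\R X$. Let $z$ be a standard Gaussian $M_1$-valued function on $[0,1]$. For $a\in M_1$
and a symmetric operator $\Gamma\ge0$ on $M_1$, put
\[
\Theta(a,\Gamma)=\Psi(a+\Gamma^{1/2}z).
\]
The function $\Theta$ is continuous, and it is differentiable where $\Gamma$ is
invertible. By Lemma \ref{moments}, $\Psi(y)=\Theta(a,\Gamma)$ for every $M_1$-valued
$y$ with mean $a$ and covariance $\Gamma$.

By (b), $\Theta(X,0)=F(X)$. The number $\Theta(0,\Sigma)$ is the value of $\Psi$ at a
centred Gaussian $M_0$-valued function with covariance $\Sigma$. By (a), it does not
change when $X$ is replaced by $X'$. It therefore suffices to prove
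\begin{equation}\label{goal}
|\Theta(X,0)-\Theta(0,\Sigma)|\le\tfrac52\,\delta s .
\end{equation}

For $0<c<1$, split $[0,1]$ into intervals $I_1,I_2,I_3$ of lengths $c^4$, $c^2(1-c^2)$
and $1-c^2$. Let $\xi:I_2\to M_0$ have, under normalized Lebesgue measure, the law of
the random variable $X$. Define
\[
y_c=\frac Xc\one_{I_1}+\frac\xi c\one_{I_2},\qquad
v_c=\frac X{c^2}\one_{I_1}-\frac{\xi}{1-c^2}\one_{I_2}+\frac{2c^2X}{1-c^2}\one_{I_3}.
\]
Direct integration over $[0,1]$ gives
\begin{align*}
\int y_c&=c^3X,&\int y_c\otimes y_c&=c^2X\otimes X+(1-c^2)\Sigma,\\
\int v_c&=3c^2X,&\int(y_c\otimes v_c+v_c\otimes y_c)&=2c\,(X\otimes X-\Sigma).
\end{align*}
The second line is the derivative of the first with respect to $c$. Hence the first two
moments of $y_{c+\tau}$ and of $y_c+\tau v_c$ agree to first order in $\tau$. The
covariance of $y_c$ is
\[
\Gamma_c=(c^2-c^6)X\otimes X+(1-c^2)\Sigma,
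\]
which is invertible on $M_1$. By the chain rule,
\begin{equation}\label{chain}
\frac d{dc}\Theta(c^3X,\Gamma_c)=\ip{\nabla\Psi(y_c)}{v_c}.
\end{equation}

The pair $(y_c,v_c)$ is balanced. Indeed, for bounded Borel $\phi:H\to H$, the three
intervals contribute
\[
\E\ip{\phi(\iota y_c)}{\iota v_c}_H
=c^2\,\E\ip{\phi(X/c)}{X}_H-c^2\,\E\ip{\phi(X/c)}{X}_H+2c^2\ip{\phi(0)}{\E X}_H=0 .
\]
Furthermore,
\[
\|v_c\|^2=s^2\Big(1+\frac{c^2}{1-c^2}+\frac{4c^4}{1-c^2}\Big)=s^2\,\frac{1+4c^4}{1-c^2}.
\]
The point $(c^3X,\Gamma_c)$ tends to $(0,\Sigma)$ as $c\to0$, and to $(X,0)$ as
$c\to1$. We integrate \eqref{chain}, use (c), and substitute $c=\cos\vartheta$. By the
Cauchy--Schwarz inequality,
\[
|\Theta(X,0)-\Theta(0,\Sigma)|\le\delta s\int_0^{\pi/2}\sqrt{1+4\cos^4\vartheta}\,d\vartheta
\le\delta s\,\frac\pi2\sqrt{\frac52}\le\frac52\,\delta s .
\]
This proves \eqref{goal}.
\end{proof}

\begin{remark}
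(a) The linear rate is optimal. For $F(X)=\E[SX]$ we have $\delta(F)=1$ and
$F(S)-F(-S)=2$. We do not know the best constant, which lies between $2$ and $5$.

(b) Uniform continuity cannot be dropped. Moulis \cite{M} proved that a $C^1$ function
on a separable Hilbert space can be approximated, uniformly and together with its
gradient, by $C^\infty$ functions. Apply this to $F_r$. If $\LL$ is separable, it
follows that \eqref{lipest} remains optimal among $C^\infty$ operators.
\end{remark}

\section{Partial information control of mean-field SPDEs with jumps}

\subsection{Framework}

Let $(\Fc_t)_{t\le T}$ be the completed filtration generated by $W$ and $N$. Take
$\Fc=\Fc_T$ and $H=\R$. Let $D\subset\R^d$ be bounded and open, and let $L$ generate a
$C_0$-semigroup on $L^2(D)$. Given a subfiltration $(\Ec_t)$ and a bounded interval
$A$, a control is an $A$-valued $\Ec_t$-predictable field $u(t,x)$. Write
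$\Xi=(t,x,Y,F(Y),u,G(u))$, where $F$ and $G$ act on the random variables $Y(t,x)$ and
$u(t,x)$. As in \cite{DOS}, the state and the performance are given by
\begin{align}
dY&=[LY+b(\Xi)]dt+\sigma(\Xi)dW_t+\int_{\R^*}\theta(\Xi,e)\tilde N(dt,de),
\qquad Y(0)=y_0\in L^2(D),\label{state}\\
J(u)&=\E\Big[\int_0^T\!\!\int_Df(\Xi)\,dx\,dt+\int_Dg\big(x,Y(T,x),F(Y(T,x))\big)dx\Big].\nonumber
\end{align}
We denote by $\mathcal V(\Ec)$ the supremum of $J$ over all controls.

\begin{Assumption}\label{as}
The operators $F,G$ are $\ell$-Lipschitz. The coefficients $b,\sigma,\theta,f$ are
predictable random functions of $(t,x,y,\bar y,u,\bar u)$, with $\theta$ valued in
$L^2(\nu)$, and $g$ is a Borel function of $(x,y,\bar y)$. Uniformly in
$(t,\omega,x,u)$, all five are Lipschitz in $(y,\bar y,\bar u)$ and bounded at
$y=\bar y=\bar u=0$.
\end{Assumption}

For any $\ell$-Lipschitz $F$, differentiable or not, we have
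\[
\int_D|F(Y(x))-F(Y'(x))|^2dx\le\ell^2\,\E|Y-Y'|^2_{L^2(D)} .
\]
So the usual Picard iteration gives a unique predictable mild solution of
\eqref{state} with $\sup_t\E|Y(t)|_{L^2(D)}^2<\infty$. This bound is uniform in $u$.

\subsection{The first order condition}

Let $\Hc=f+bp+\sigma q+\int\theta\gamma\,d\nu$ be the Hamiltonian, where $(p,q,\gamma)$
are the adjoint processes. When $\Hc$ is differentiable in $(u,\bar u)$, the two forms
of the first order condition that appear in \cite{DOS} are
\begin{align}
\E[\partial_u\Hc\mid\Ec_t]+\E[\partial_{\bar u}\Hc]\;\E[\nabla G(\hat u(t,x))\mid\Ec_t]&=0,\label{proj}\\
\E[\partial_u\Hc\mid\Ec_t]+\E[\partial_{\bar u}\Hc]\;\nabla G(\hat u(t,x))&=0.\label{unproj}
\end{align}

\begin{theorem}[The two first order conditions]\label{foc}
Let $G$ be a Lipschitz operator with continuous gradient.
\begin{enumerate}
\item[\rm(i)] If $G$ is law invariant, then \eqref{proj} and \eqref{unproj} are
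equivalent, for every subfiltration and every control $\hat u$.
\item[\rm(ii)] If $G$ is not law invariant, there are a time $t_0<T$, a subfiltration
generated by one finite-valued signal received at $t_0$, and a problem satisfying
Assumption \ref{as}, with the following property. Some optimal control, with values in
the interior of $A$, satisfies \eqref{proj} and violates \eqref{unproj} for all
$t>t_0$ and $x\in D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{converse}, since $\hat u(t,x)$ is $\Ec_t$-measurable.

For (ii), Theorem \ref{converse} gives $X$ such that $\nabla G(X)$ is not
$\sigma(X)$-measurable. Since $\nabla G$ is continuous, the same holds for
$\varphi_n(X)$ with $n$ large. So we may take $X$ simple.

Up to null sets, $\Fc_T$ is generated by the $\Fc_t$ with $t<T$. Hence there are random
variables $X_n$, with the same values as $X$ and measurable at times $t_n<T$, such that
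$P(X_n\ne X)\to0$. Then $\E[\,\cdot\,|X_n]\to\E[\,\cdot\,|X]$ strongly. So we may also
take $X$ to be $\Fc_{t_0}$-measurable for some $t_0<T$.

Let $\Gc=\sigma(X)$. Choose $\rho>0$ such that $\nabla G(v)\notin L^2(\Gc)$ whenever
$\|v-X\|\le\rho$. The function
\[
v\mapsto G(v)-(\ell/\rho)\|v-X\|^2
\]
has a maximizer $\hat v$ on the finite-dimensional space $L^2(\Gc)$. Comparison with
$v=X$ shows that $\|\hat v-X\|\le\rho$.

Let $\Ec_t$ be trivial for $t<t_0$ and equal to $\Gc$ for $t\ge t_0$. Let $A$ be a
bounded open interval containing $0$ and the values of $\hat v$. Take
$b=\sigma=\theta=g=0$ and
\[
f=\one_{\{t>t_0\}}\big(\bar u-(\ell/\rho)(u-X)^2\big).
\]
Then $\Hc=f$, and $\hat u=\hat v\one_{\{t>t_0\}}$ is optimal. For $t>t_0$, condition
\eqref{proj} is the Euler equation of $\hat v$ in $L^2(\Gc)$, so it holds. Condition
\eqref{unproj} would give $\nabla G(\hat v)=2(\ell/\rho)(\hat v-X)\in L^2(\Gc)$, which
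is false.
\end{proof}

\begin{remark}
The adjoint equation of \cite{DOS} contains $\nabla F(Y(t,x))$ in its drift. Asking
only that this term be adapted to the fixed filtration $(\Fc_t)$ does not force law
invariance. For $0<t_0<T$, the operator $F(X)=\E[\sin\E[X|\Fc_{t_0}]]$ is not law
invariant. Yet its gradient $\cos\E[X|\Fc_{t_0}]$ is $\Fc_t$-measurable whenever $X$ is.
The rigidity thus comes from allowing arbitrary partial information.
\end{remark}

\subsection{Approximation by McKean--Vlasov problems}

Let $\bar J$ and $\bar{\mathcal V}(\Ec)$ be the performance and the value when $F,G$ are
replaced by the law invariant functions $\bar F,\bar G$.

\begin{theorem}[Comparison of values]\label{value}
Suppose that Assumption \ref{as} holds, and let $\delta=\max\{\delta(F),\delta(G)\}$.
Then
\[
|\mathcal V(\Ec)-\bar{\mathcal V}(\Ec)|\le\sup_u|J(u)-\bar J(u)|\le C\sqrt\delta
\qquad\text{for every subfiltration }\Ec .
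\]
The constant $C$ does not depend on $\Ec$. It depends on $F,G$ only through an upper
bound for $\ell$, $|F(0)|$ and $|G(0)|$.

The rate $\sqrt\delta$ cannot be improved, whichever Lipschitz law invariant functions
are used in place of $\bar F,\bar G$. If $F$ and $G$ also have Hessians that are
uniformly continuous on bounded sets, then $\sqrt\delta$ can be replaced by $\delta$.
\end{theorem}

\begin{proof}
\step{I. The estimate.}
Fix $u$, and let $Y$ and $\bar Y$ be the two states. By Theorem \ref{lip},
\begin{align*}
|F(Y(t,x))-\bar F(\bar Y(t,x))|&\le\sqrt{2\ell\delta}\,\|Y(t,x)\|+\ell\,\|Y(t,x)-\bar Y(t,x)\|,\\
|G(u(t,x))-\bar G(u(t,x))|&\le\sqrt{2\ell\delta}\,\sup_{a\in A}|a| .
\end{align*}
Square these bounds and integrate them over $D$. The mild formulation and the It\^o
isometry then show that $w(t)=\E|Y(t)-\bar Y(t)|^2_{L^2(D)}$ satisfies
\[
w(t)\le C\delta+C\int_0^tw(r)\,dr .
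\]
Gronwall's lemma gives $w\le C\delta$. The Lipschitz property of $f$ and $g$ yields the
estimate. Under the additional hypothesis, Theorem \ref{lin} replaces
$\sqrt{2\ell\delta}$ by $\frac52\delta$ throughout.

\step{II. Optimality of the rate.}
Let $S=\operatorname{sign}W_{T/4}$ and $S'=\operatorname{sign}(W_{T/2}-W_{T/4})$. Let
$\Ec$ and $\Ec'$ be trivial before time $T/2$, and generated from then on by $S$ and by
$S'$ respectively. Take $A=[-1,1]$, $b=\sigma=\theta=g=0$, $F=0$ and
$f=\bar u\one_{\{t>T/2\}}$. Let $G=F_r$ be given by \eqref{example} with $\eta=\frac12$,
so that $\ell=1$ is admissible and $G(0)=0$.

The control $S\one_{\{t>T/2\}}$ gives $\mathcal V(\Ec)\ge|D|Tr/16$. Every $\Ec'$-control
is independent of $S$, so $K(u(t,x))=0$ and $\mathcal V(\Ec')=0$. On the other hand, if
$G$ is replaced by a law invariant function, the two values are equal, because
$S\sim S'$. One of the two errors is therefore at least $|D|Tr/32$, while
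$\sqrt{\delta}\le r/2$.
\end{proof}

\subsection{Application to the harvesting example}

We return to \eqref{fish}--\eqref{profit}, with Dirichlet boundary conditions and
Lipschitz operators $F,G$. Fix $t\in(0,T]$. Suppose that the marginal charge at time $t$
is known to the manager for every rate in $[0,1]$ and every information structure. Apply
Remark \ref{rem}(a) on $(\Omega,\Fc_t,P)$. It shows that the charge at time $t$ depends
only on the law of the rate.

The model also satisfies Assumption \ref{as}. Suppose now that $F$ and $G$ have defect
at most $\delta$. By Theorem \ref{value}, an $\varepsilon$-optimal harvesting rate for
the McKean--Vlasov model with $\bar F,\bar G$ is $(\varepsilon+2C\sqrt\delta)$-optimal
for the original model. This holds for every subfiltration, with the same constant $C$.

\appendix
\section{Some facts on atomless spaces}

\noindent\textbf{(i)} If $Z$ is simple, there is a uniform random variable $U$
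independent of $Z$. Indeed, each atom of $\sigma(Z)$, with the normalized probability, is
an atomless space and carries a uniform variable. Every Borel probability on $H$ is the
law of a function of $U$. Hence any prescribed conditional law given $Z$ can be realized
on $\Omega$.

\medskip\noindent\textbf{(ii)} Let $\mathcal C\subseteq H$ be closed; by default
$\mathcal C=H$. Let $(x_i)$ be dense in $\mathcal C$, and let $\varphi_n(x)$ be the first
nearest point to $x$ among $x_1,\dots,x_n$. For $x\in\mathcal C$ we have
$\varphi_n(x)\to x$ and $|\varphi_n(x)-x|\le|x_1-x|$. So, for $\mathcal C$-valued
$X\in\LL$, the variables $\varphi_n(X)$ are simple and converge to $X$ in $\LL$. If
$X\sim X'$, then $\varphi_n(X)\sim\varphi_n(X')$.

\medskip\noindent\textbf{(iii)} Let $X\sim X'$, $Y\in\LL$ and $\varepsilon>0$. There is
$Y'\sim Y$ with $\|Y'-X'\|\le\|Y-X\|+\varepsilon$. Indeed, by (i) we can choose $Y'$ with
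$(\varphi_n(X'),Y')\sim(\varphi_n(X),Y)$. Then
$\|Y'-X'\|\le\|Y-X\|+2\|X-\varphi_n(X)\|$.

\medskip\noindent\textbf{(iv)} Let $y\sim y'$ in $L^2([0,1];M)$, and let $\varepsilon>0$.
There is a permutation $\pi$ of the dyadic intervals of some order such that
$\|y\circ\pi-y'\|<\varepsilon$. By (ii) we may assume that $y$ and $y'$ are simple.
Approximate their level sets by unions of dyadic intervals of a large order. After a
change on a set of small measure, the two step functions take each value on the same
number of intervals. They then differ by a permutation.

\end{document}
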